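# ReGATE: Lossless One-Parameter Lifting for Optimal Submodular Maximization by Plain Gradient Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient ascent on a monotone submodular relaxation guarantees half of the optimum, and some local maxima are no better. Known methods that reach the optimal ratio $1-1/e$ replace either the algorithm or the objective. We show that one redundant trainable scalar is enough. For product distributions, a shared residual bias leaves the landscape unchanged, yet raises the worst-case ratio of constant-step gradient ascent from $1/2$ to $1-1/e$ in polynomial time. For general convex constraints, a trainable scale gives projected gradient ascent the ratio $1-1/e$ on monotone objectives when the origin is feasible. On non-monotone objectives, where unlifted ascent has ratio zero, it gives the optimal ratio $\frac14(1-\min_{x\in\mathcal K}\|x\|_\infty)$. The last two guarantees hold for the last iterate, with one stochastic gradient per step. All three follow from a comparison lemma that converts the dissipation of the extra parameter into an approximation bound.

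## 1 Introduction

Let $F$ be a smooth function with diminishing returns and let $\mathcal K$ be a convex set. Maximizing $F$ over $\mathcal K$ covers relaxations of coverage, data summarization, sensor placement and cooperative multi-agent assignment. For monotone $F$, the best polynomial-time ratio is $1-1/e$ (Feige, 1998; Calinescu et al., 2011).

Learning systems usually run gradient ascent on $F$ itself. Hassani et al. (2017) proved that this guarantees $1/2$, and constructed local maxima showing that $1/2$ is tight. Without monotonicity, stationary points can be arbitrarily poor (Chen et al., 2023). Later work recovered the optimal ratios with conditional-gradient schemes (Mokhtari et al., 2018; Du, 2022) or by ascending a surrogate function (Zhang et al., 2022; 2024). This leaves a question open: *can plain gradient ascent on the true objective attain the optimal ratios, under a parameterization fixed before the objective is seen?* Removing the bad local maxima is not an option, since every continuous parameterization of $\mathcal K$ inherits them.

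We answer the question affirmatively, starting from an idea that Wang et al. (2024) developed for MAP inference. A residual parameterization $z=u+\rho(v)$ is a change of coordinates, so it preserves the landscape. Its effect is on the dynamics: the objective improves at an additional rate $\|J^\top\nabla\ell\|^2$, where $J$ is the Jacobian of $\rho$. Their quantitative improvements assume that this term is large along the trajectory. We choose a branch for which submodularity forces the term to be large on average.

There are four contributions.

- We prove a comparison lemma for a gate that is trained by gradient ascent and follows no prescribed schedule.
- We show that one shared residual bias gives unconstrained gradient ascent the ratio $1-1/e-\varepsilon$ for submodular assignment.
- We obtain the optimal monotone and non-monotone ratios over general convex sets, using single-sample projected gradient ascent.
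- We prove that deleting the extra parameter lowers these ratios to $1/2$ and $0$, from the same starting points.

**Related work.** Appendix A discusses earlier algorithms and the origin of the techniques we use.

## 2 Preliminaries

Throughout, $F_\star$ is the optimal value, $\delta\in(0,1/100]$ is an accuracy parameter, and $\Lambda=\log(1/\delta)$. The prefix $\Delta$ denotes the change over one iteration.

**Submodular assignment.** Each of $n$ blocks stays idle or selects one of $m\ge2$ labels. The selected pairs form a set $S\subseteq[n]\times[m]$ with reward $f(S)$, where $f$ is monotone and submodular and $f(\emptyset)=0$. This includes partition-matroid and cardinality constraints. We scale $f$ so that its largest singleton value is $1$, which gives $1\le F_\star\le n$.

Let the blocks choose independently, with block $i$ selecting label $a$ with probability $x_{ia}$, where $\sum_a x_{ia}\le1$. The multilinear objective is $F(x)=\mathbb E f(S)$. Its partial derivatives are
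$$g_{ia}=\mathbb E\big[f(S_{-i}\cup\{(i,a)\})-f(S_{-i})\big],$$
where $S_{-i}$ omits the choice of block $i$. If $(a_i^\star)_i$ is an optimal full assignment, then
$$0\le g_{ia}\le1,\qquad |\partial g_{ia}/\partial x_{ja'}|\le1,\qquad \sum_i g_{ia_i^\star}\ge F_\star-F(x).\tag{1}$$
The last inequality holds because marginal gains at $S_{-i}$ dominate those at $S$, and the latter sum to at least $F_\star-f(S)$.

**Continuous submodular functions.** Let $F\ge0$ be continuously differentiable on $[0,1]^d$. Let $\mathcal K\subseteq[0,1]^d$ be compact and convex, with maximizer $x^\star$. The function $F$ is *DR-submodular* if $\nabla F(x)\ge\nabla F(x')$ whenever $x\le x'$. For $\alpha\in(0,1]$, it is *monotone $\alpha$-weakly DR-submodular* if $\nabla F(x)\ge\alpha\nabla F(x')\ge0$ for such pairs.

In the monotone case, integrating from $x$ to $x\vee x^\star$ gives
$$\langle\nabla F(x),x^\star\rangle\ge\alpha\,(F_\star-F(x)).\tag{2}$$
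For DR-submodular $F$, concavity along nonnegative directions gives the standard inequalities (Hassani et al., 2017; Bian et al., 2017b)
$$\langle\nabla F(x),x^\star-x\rangle\ge F(x\vee x^\star)+F(x\wedge x^\star)-2F(x)\ge(1-\|x\|_\infty)F_\star-2F(x).\tag{3}$$

## 3 Methodology

ReGATE trains one extra scalar $v$ that controls a gate $s$. The gate starts nearly closed. All parameters use the same constant step size, and gradients are evaluated only at the current feasible point.

### 3.1 Residual lifting

For submodular assignment, give block $i$ the free parameters $z_i=(t_i,w_i)\in\mathbb R\times(\mathbb R^m\setminus\{0\})$. Set
$$\theta_i=t_i/\tau,\qquad s_i=\sin^2\theta_i,\qquad p_{ia}=w_{ia}^2/\|w_i\|^2,\qquad x_{ia}=s_ip_{ia},\qquad \ell(z)=F(x).$$
Let $b$ equal $\beta$ in every $t$-coordinate and $0$ elsewhere. The lifted objective is
$$L(u,v)=\ell(u+vb),\qquad v\in\mathbb R.$$
Gradient ascent on $(u,v)$ therefore induces $\Delta z=\eta(I+bb^\top)\nabla\ell(z)$. We use
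$$\beta=\frac1\delta,\qquad \tau^2=\frac{n\log(2m)}{\delta^3},\qquad \eta=\frac{\delta}{6n}.\tag{4}$$
The initial point has $v=0$, $w_{ia}=m^{-1/2}$ and $\theta_i=\theta^0:=\arcsin\sqrt{6\delta}$.

### 3.2 Scale lifting

For general $\mathcal K$, let $D$ bound its diameter and let $\nabla F$ be $H$-Lipschitz. The oracle returns a conditionally unbiased estimate $\hat g$ of $\nabla F(x)$ with $\|\hat g\|\le G$. We measure length in units of $D$ and value in units of any upper bound on $\max\{HD^2,GD,F_\star\}$. Thus we may assume $D,H,G,F_\star\le1$. The norm $\|\cdot\|_\infty$ always refers to the original cube.

Fix an anchor $o\in\mathcal K$ and a gain $\gamma>0$. On $\mathcal C=\mathcal K\times[0,1/\gamma]$, define
$$s=\gamma^2v^2,\qquad x=o+s(p-o),\qquad \Phi(p,v)=F(x).$$
Starting from $p=o$ and $s=30\delta$, we run projected gradient ascent:
$$(p,v)\leftarrow\Pi_{\mathcal C}\Big((p,v)+\eta\big(s\hat g,\ 2\gamma^2v\langle\hat g,p-o\rangle\big)\Big).\tag{5}$$
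With sampled gradients, a horizon $T$ and a failure probability $\zeta\in(0,1)$ determine
$$K=\big\lceil128\,T^2\delta^{-2}\log(6/\zeta)\big\rceil,\qquad \eta=T/K.\tag{6}$$

### 3.3 Solution extraction

The assignment objective is affine in each block. Replacing the blocks one at a time by their best vertices produces a feasible set $S$ with $f(S)\ge F(x)$. Guarantees on $F$ therefore carry over to discrete solutions.

## 4 Theory: Unchanged Landscapes and Optimal Ratios

Appendix B contains all proofs.

**What the liftings preserve.** Part (i) below is the linear case of the lossless-lifting theorem of Wang et al. (2024).

**Proposition 4.1 (Losslessness).** *Both liftings preserve the optimal value.*

1. *A point $(u,v)$ is critical, or a local maximum, for $L$ exactly when $u+vb$ has the same property for $\ell$.*
2. *Every preimage of a local maximum of $F$ on $\mathcal K$ is a local maximum of $\Phi$. If $\mathcal K$ is a polytope, every local maximum of $\Phi$ with $v>0$ arises in this way.*

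**From dissipation to approximation.** In both liftings, one step opens the gate by about $\lambda h$ and gains at least about $\lambda h^2$. Here $h$ is the marginal value of opening the gate and $\lambda$ is an effective step size. The remaining parameters keep $h$ competitive, on average, with a benchmark slope $c$. These three facts suffice.

**Lemma 4.2 (Comparison).** *Let $0<\bar s\le1$. Let $y:[0,\bar s]\to\mathbb R$ be concave and $C^1$, with $y(0)=0$ and $0<\omega\le y'\le1$. Let $E,\kappa\in(0,1)$, and let $K\ge2\log(1/E)/(\kappa\omega)$ be an integer.*

*Consider numbers $F_k,s_k\ge0$ for $0\le k\le K$, with $s_0=3E$. Let $N$ be the first index with $s_N\ge\bar s$, or $K$ if there is none. Suppose that numbers $\lambda_k,h_k,c_k$, for $k<N$, satisfy $\lambda_k\ge\kappa s_k$ and $\lambda_kh_k\le E$. Suppose also that, for all $j\le N$:*

- *(C1) $F_K\ge F_j+\sum_{j\le k<N}\lambda_kh_k^2-E$;*
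- *(C2) $\big|s_j-s_0-\sum_{k<j}\lambda_kh_k\big|\le E$;*
- *(C3) $\sum_{k<j}\lambda_k(c_k-h_k)\le E$;*
- *(C4) $c_k\ge y'(t)$ whenever $k<N$, $t\in[s_k,\bar s]$ and $F_k\le y(t)$.*

*Then $F_K\ge y(\bar s)-6E$.*

Condition (C3) bounds regret only from time zero. The iterates need not track a stationary point, and the gate may move backward.

**One shared bias.** For the residual lifting, $\lambda h^2$ is the extra dissipation $\eta(b^\top\nabla\ell)^2$, divided by $F_\star$.

**Theorem 4.3 (Optimal ratio for residual ascent).** *For every submodular assignment problem, exact gradient ascent on $L$ with the parameters (4) satisfies*
$$F(x_k)\ge\Big(1-\frac1e-15\delta\Big)F_\star\qquad\text{for all }k\ge\frac{9n^2\log(2m)\,\Lambda}{\delta^3}.$$

Maximum coverage is a special case in which $F$ and its gradient are computable in polynomial time. By Feige (1998), no parameterization whose ascent runs in polynomial time improves the constant $1-1/e$ unless $\mathrm P=\mathrm{NP}$.

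**General convex constraints.** The next two results use the units of Section 3.2.

**Theorem 4.4 (Monotone objectives).** *Let $F$ be monotone $\alpha$-weakly DR-submodular and let $o=0\in\mathcal K$. Take $\gamma^2=\delta$, any $0<\omega\le\alpha F_\star/e$, and $T=\Lambda/(2\delta\omega)$. Then (5) satisfies*
$$F(x_K)\ge(1-e^{-\alpha})F_\star-63\delta$$
*in each of the following cases:*

1. *with exact gradients and $\eta=1/2$, for every $K\ge2T$;*
2. *with sampled gradients and (6), with probability at least $1-\zeta$.*

The guarantee of Hassani et al. (2017) for unlifted ascent is $\alpha^2/(1+\alpha^2)$. With exact gradients, our algorithm needs neither $\alpha$ nor $\omega$.

**Theorem 4.5 (Non-monotone objectives).** *Let $F\ge0$ be DR-submodular and let $o\in\mathcal K$. Take $\gamma^2=\delta^3/(4\Lambda)$, $T=2\Lambda^2/\delta^4$, and (6). With probability at least $1-\zeta$,*
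$$F(x_K)\ge\tfrac14(1-\|o\|_\infty)F_\star-61\delta.$$

Choosing $o$ to minimize $\|o\|_\infty$ gives the ratio that Mualem and Feldman (2023) proved optimal among subexponential-time oracle algorithms.

## 5 Analysis and Ablation

Our ablation is a theorem; we report no experiments. It deletes $v$ and keeps the starting point. Gradients are exact and units are the original ones.

**Theorem 5.1 (Removing the extra parameter).** *Let $M\ge3\delta^{-5}$ be an integer. There is a weighted coverage instance with $n=M+1$ and $m=2$ on which both of the following satisfy $F(x_k)\le(\frac12+3\delta)F_\star$ for all $k$:*

1. *gradient ascent on $\ell$, with the temperature, step size and initial point of Section 3.1;*
2. *projected gradient ascent on $F$ from the origin, with any $\eta\le\sqrt M$.*

*There is also a nonnegative DR-submodular function on $[0,1]^{M+1}$ for which method 2 satisfies $F(x_k)\le\delta F_\star$ for all $k$.*

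In both instances, the range $\eta\le\sqrt M$ includes the usual step $1/H$. Theorems 4.3 and 5.1 thus compare two objectives that agree up to a linear change of coordinates and one flat direction. With the same initial distribution and step size, one stays near $1/2$ and the other reaches $1-1/e$.

## 6 Conclusion

Bad local maxima do not determine the approximation ratio of gradient ascent in submodular maximization. One trainable gate keeps all of them and still yields the optimal ratios. The extra dissipation of a lossless lifting, previously a conditional local benefit, here gives a global worst-case guarantee.

## References

- E. Amid, M. Warmuth. Reparameterizing mirror descent as gradient descent. NeurIPS, 2020.
- A. Bian, B. Mirzasoleiman, J. Buhmann, A. Krause. Guaranteed non-convex optimization: submodular maximization over continuous domains. AISTATS, 2017a.
- A. Bian, K. Levy, A. Krause, J. Buhmann. Continuous DR-submodular maximization: structure and algorithms. NeurIPS, 2017b.
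- G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. SIAM J. Comput., 2011.
- S. Chen, D. Du, W. Yang, D. Xu, S. Gao. Continuous non-monotone DR-submodular maximization with down-closed convex constraint. arXiv, 2023.
- D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.
- D. Du. Lyapunov function approach for approximation algorithm design and analysis. arXiv, 2022.
- U. Feige. A threshold of ln n for approximating set cover. J. ACM, 1998.
- Y. Filmus, J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. SIAM J. Comput., 2014.
- A. Ganz Rozenman, A. Kulik, R. Schwartz, M. Singh. A Poisson process for submodular maximization. STOC, 2026.
- H. Hassani, M. Soltanolkotabi, A. Karbasi. Gradient methods for submodular maximization. NeurIPS, 2017.
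- E. Levin, J. Kileel, N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512, 2022.
- S. Liang, R. Sun, J. Lee, R. Srikant. Adding one neuron can eliminate all bad local minima. NeurIPS, 2018.
- J. Mei et al. Escaping the gravitational pull of softmax. NeurIPS, 2020.
- A. Mokhtari, H. Hassani, A. Karbasi. Conditional gradient method for stochastic submodular maximization: closing the gap. AISTATS, 2018.
- L. Mualem, M. Feldman. Resolving the approximability of offline and online non-monotone DR-submodular maximization over general convex sets. AISTATS, 2023.
- S. Oveis Gharan, J. Vondrák. Submodular maximization by simulated annealing. SODA, 2011.
- T. Salimans, D. Kingma. Weight normalization. NeurIPS, 2016.
- Y. Wang, C. Ying, X. Luo, T. Yu. ReMAP: lossless residual neural lifting for scalable MAP inference in arbitrary-order Markov random fields. arXiv:2411.18954, 2024.
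- Q. Zhang et al. Stochastic continuous submodular maximization: boosting via non-oblivious function. ICML, 2022.
- Q. Zhang et al. Boosting gradient ascent for continuous DR-submodular maximization. arXiv, 2024.
- Q. Zhang et al. Multinoulli extension: a lossless continuous relaxation for partition-constrained subset selection. arXiv:2603.21492, 2026.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A Related work

**Optimal algorithms.** Other algorithms already attain our ratios. Continuous greedy and its relatives follow a linear-optimization oracle for a prescribed time (Calinescu et al., 2011; Bian et al., 2017a; Mokhtari et al., 2018; Du, 2022). Zhang et al. (2026) apply this approach to the categorical relaxation used here. Non-oblivious methods optimize a surrogate with better stationary points (Filmus and Ward, 2014; Zhang et al., 2022; 2024). What is new, to our knowledge, is attaining these ratios by gradient ascent on $F$ itself.

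| Method | Uses gradients of | Update | Monotone | Non-monotone, $0\in\mathcal K$ |
|---|---|---|---|---|
| Unlifted ascent | $F$ | gradient step | $1/2$ | $0$ |
| Conditional gradient | $F$ | scheduled linear oracle | $1-1/e$ | $1/4$ |
| Boosted ascent | surrogate | gradient step | $1-1/e$ | $1/4$ |
| ReGATE | $F$ | gradient step | $1-1/e$ | $1/4$ |

**Continuation.** The closest mechanism is the annealing algorithm of Oveis Gharan and Vondrák (2011), which tracks local optima along a noise schedule and derives a differential inequality. Ganz Rozenman et al. (2026) also combine local moves with an external time parameter. Our gate is trained, so its speed depends on the instance and on the noise. Lemma 4.2 handles this dependence.

**Parameterizations and tools.** The residual form and its dissipation identity come from Wang et al. (2024). Squared parameterizations and their link to multiplicative updates appear in Mei et al. (2020) and Amid and Warmuth (2020). The scale lifting resembles weight normalization (Salimans and Kingma, 2016). Levin et al. (2022) relate preservation of local optima to openness. Liang et al. (2018) also add one neuron, but do so to change the landscape. We use the regret argument of Zinkevich (2003) and the Moreau-envelope argument of Davis and Drusvyatskiy (2019).

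## B Proofs

### B.1 Proof of Proposition 4.1

Both parameterizations are surjective. The map $(u,v)\mapsto(u+vb,v)$ is a linear isomorphism, and it turns $L$ into $(z,v)\mapsto\ell(z)$. This proves part 1.

The first claim of part 2 follows from continuity. For the second, write $\mathcal K=\{x:A_j(x-o)\le B_j\ \forall j\}$, where $B_j\ge0$. Let $x=o+s(p-o)$ with $s>0$. For $x'\in\mathcal K$, put
$$s'=\max\Big\{s,\ \max_{j:B_j>0}A_j(x'-o)/B_j\Big\}\le1,\qquad p'=o+(x'-o)/s'\in\mathcal K.$$
As $x'\to x$, we have $(p',s')\to(p,s)$. Hence every neighborhood of $(p,v)$ covers a neighborhood of $x$ in $\mathcal K$. ∎

### B.2 Proof of Lemma 4.2

If $F_j\ge y(\bar s)$ for some $j\le N$, then (C1) finishes the proof. Otherwise, (C4) with $t=\bar s$ gives $c_k\ge\omega$ for all $k<N$.

*The gate opens.* Put $Z_j=E+\omega\sum_{k<j}\lambda_k$. By (C2) and (C3), $s_j\ge Z_j$. Hence $Z_{j+1}\ge(1+\kappa\omega)Z_j$ for $j<N$. If $N=K$, this gives $s_K\ge Ee^{\kappa\omega K/2}\ge1$. So $s_N\ge\bar s$ in every case.

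*The value keeps up with the gate.* Put
$$W_j=5E+\sum_{k<j}\lambda_k(2h_k-c_k).$$
By (C2) and (C3), $W_j\ge s_j$. Let $J\le N$ be the first index with $W_J\ge\bar s$. Extend $y$ by a constant beyond $\bar s$. It remains concave, nondecreasing and $1$-Lipschitz.

Suppose $k<J$ and $F_k\le y(W_k)$. Then (C4) gives $c_k\ge y'(W_k)$, and so
$$y(W_{k+1})-y(W_k)\le\lambda_k\,y'(W_k)\big(2h_k-y'(W_k)\big)\le\lambda_kh_k^2.\tag{7}$$

If $F_k\le y(W_k)$ for every $k<J$, summing (7) and applying (C1) gives
$$F_K\ge y(\bar s)-y(5E)-E\ge y(\bar s)-6E.$$
Otherwise, let $j<J$ be the last index with $F_j>y(W_j)$. Sum (7) over $j<k<J$. Since $W_{j+1}-W_j\le2E$,
$$F_K\ge y(W_j)+y(\bar s)-y(W_{j+1})-E\ge y(\bar s)-3E.\qquad∎$$

### B.3 Proof of Theorem 4.3

Write $r_i=\|w_i\|$, $\bar g_i=\sum_ap_{ia}g_{ia}$ and $\gamma=\beta/\tau$. Then $\gamma^2=\delta/(n\log(2m))$, and
$$\frac{\partial\ell}{\partial t_i}=\frac{\sin(2\theta_i)\,\bar g_i}{\tau},\qquad 
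\frac{\partial\ell}{\partial w_{ia}}=\frac{2s_iw_{ia}(g_{ia}-\bar g_i)}{r_i^2},\qquad 
\nu:=b^\top\nabla\ell=\gamma\sum_i\sin(2\theta_i)\,\bar g_i.\tag{8}$$

**Lemma B.1 (Ascent).** *For $\beta\in\{0,1/\delta\}$, every iteration satisfies $1\le r_i^2\le1+\delta$ and*
$$\Delta F\ge(1-\delta)\,\eta\,\big(\|\nabla\ell\|^2+\nu^2\big).$$

*Proof.* The gradient in $w_i$ is orthogonal to $w_i$. Thus $r_i\ge1$ along every update segment. Traverse such a segment at unit speed in $(u,v)$, and put $\sigma_i^2=\dot\theta_i^2+\|\dot w_i\|^2$. Since $2\tau^{-2}\le1$ and $2n\gamma^2\le1$, we have $\sum_i\sigma_i^2\le1$.

The first two derivatives of $w_i/r_i$ have norms at most $\|\dot w_i\|$ and $2\|\dot w_i\|^2$. Hence $\psi_i=\sin(\theta_i)w_i/r_i$ satisfies $\|\dot\psi_i\|\le\sigma_i$ and $\|\ddot\psi_i\|\le3\sigma_i^2$. Since $x_{ia}=\psi_{ia}^2$, we get $\|\dot x_i\|_1\le2\sigma_i$ and $\|\ddot x_i\|_1\le8\sigma_i^2$. By (1),
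$$|\ddot F|\le4\Big(\sum_i\sigma_i\Big)^2+8\le12n.$$
Therefore $\Delta F\ge\eta(1-6n\eta)\|\nabla L\|^2$, where $\|\nabla L\|^2=\|\nabla\ell\|^2+\nu^2$. Finally,
$$r_i^2\le1+\eta^2\sum_k\|\nabla\ell(z_k)\|^2\le1+\frac{\eta n}{1-\delta}\le1+\delta.\qquad∎$$

Define the shared angle $\theta=\theta^0+\gamma v$ and the gate $s=\sin^2\theta$. We apply Lemma 4.2 to the values $F/F_\star$, with $E=2\delta$ and $\bar s=1-\delta$.

*The private gates stay synchronized.* Put $\phi_i=\theta_i-\theta$. By (8), every step preserves the identity
$$\theta-\theta^0=\beta^2\sum_i\phi_i.$$
We show by induction that $\phi_i\ge0$ and $\theta\in[\theta^0,\pi/2]$ up to time $N$. Before time $N$, the bound $s<1-\delta$ gives $\theta<\pi/2-\sqrt\delta$. The identity then gives $\phi_i\le2\delta^2$, so $\theta_i<\pi/2$. By (8), neither $\phi_i$ nor $\theta$ decreases, and
$$0\le\Delta\theta=\eta\gamma\nu\le\eta\gamma^2n\le\delta^2.$$
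This closes the induction. Before time $N$, both $\sin\theta$ and $\sin2\theta$ are at least $\sqrt\delta$. It follows that
$$s\le s_i\le(1+\delta)s,\qquad \sin2\theta_i\ge(1-\delta)\sin2\theta.\tag{9}$$

*Conditions (C1), (C2) and (C4).* Put $\chi=\gamma\sin2\theta$ and $\mu=1-5\delta$. Define
$$\lambda=\eta\chi^2F_\star,\qquad h=\frac{\nu}{\chi F_\star},\qquad c=\mu\Big(1-\frac F{F_\star}\Big),\qquad y(t)=1-e^{-\mu t}.$$
Since $y'=\mu(1-y)$, condition (C4) holds, and we may take $\omega=1/3$. Also
$$\lambda=4\eta\gamma^2s(1-s)F_\star\ge\kappa s,\qquad \kappa:=4\eta\gamma^2\delta.$$

By Lemma B.1, $F$ never decreases, and $\Delta F/F_\star\ge(1-\delta)\lambda h^2$ before time $N$. Thus $\sum\lambda h^2\le2$, which gives (C1).

Next, $\lambda h=\sin(2\theta)\Delta\theta\le\delta^2$ and $|\Delta s-\lambda h|\le(\Delta\theta)^2$. These errors sum to at most $\pi\delta^2/2$, which gives (C2).

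*Condition (C3).* Let $Q=\sum_i\log(2/w_{ia_i^\star}^2)$. Then $Q\ge0$, and initially $Q=n\log(2m)$. One step multiplies $w_{ia_i^\star}$ by $1+A_i-B_i$, where
$$A_i=2\eta s_ig_{ia_i^\star}/r_i^2,\qquad B_i=2\eta s_i\bar g_i/r_i^2.$$
Both lie in $[0,\delta]$. From $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, we get
$$\log(1+A_i-B_i)\ge(1-\delta)A_i-(1+\delta)B_i.$$
By (8) and (9), $\sum_i\bar g_i\le hF_\star/(1-\delta)$. Combining this with (1), (9) and Lemma B.1 gives
$$-\Delta Q\ge4\eta s\Big[\frac{1-\delta}{1+\delta}(F_\star-F)-ChF_\star\Big]\ge4C\eta sF_\star(c-h),\qquad C:=\frac{(1+\delta)^2}{1-\delta}\ge1.$$
The last step uses $(1-\delta)^2/(1+\delta)^3\ge\mu$. The weights $1-s_k$ are nonincreasing and $Q_k\ge0$, so
$$\sum_{k<j}\lambda_k(c_k-h_k)\le\frac{\gamma^2}{C}\sum_{k<j}(1-s_k)(Q_k-Q_{k+1})\le\gamma^2Q_0=\delta.$$

The stated iteration count is at least $2\log(1/E)/(\kappa\omega)$. Lemma 4.2 now yields
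$$F(x_K)/F_\star\ge1-e^{-(1-5\delta)(1-\delta)}-12\delta\ge1-1/e-15\delta.\qquad∎$$

### B.4 A lemma for sampled gradients

In B.4–B.6, write $g=\nabla F(x)$ and set
$$h=\langle g,p-o\rangle,\qquad \Gamma=\max_{q\in\mathcal K}\langle g,q-p\rangle\ge0,\qquad \kappa=4\eta\gamma^2,\qquad\lambda=\kappa s,\qquad E=10\delta.$$
In all our applications, $\gamma^2\le\delta$, $\eta\le1/2$ and $\bar s\le1-3\delta$. Hence $\lambda h\le E$, and the projection does not act on $v$ before time $N$. With $\hat h=\langle\hat g,p-o\rangle$, it follows that
$$\Delta s=\lambda\hat h+4s\eta^2\gamma^4\hat h^2\qquad(k<N).\tag{10}$$

Under (6), $\eta^2K\le\delta^2/(128\log(6/\zeta))$. By the maximal Azuma inequality, a martingale started at zero with increments bounded by $8\eta$ stays in $[-\delta,\delta]$ for $K$ steps with probability at least $1-\zeta/3$.

**Lemma B.2 (Noisy ascent).** *Under (6), with probability at least $1-2\zeta/3$, conditions (C1) and (C2) hold and $\sum_{k<K}\eta s_k\Gamma_k\le2\sqrt{2T}$.*

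*Proof.* Apply the martingale bound to $\sum\lambda(\hat h-h)$. Equation (10) then gives (C2), with error at most $2\delta$.

Within this proof, write $z=(p,v)$. The Jacobian of $z\mapsto x$ has norm at most $\sqrt{1+4\gamma^2}$ and Lipschitz constant at most $4\gamma+2\gamma^2\le1$. Hence $\nabla\Phi$ is $3$-Lipschitz. Both $\nabla\Phi$ and its estimate $\hat\nabla$ have norm at most $2$.

Let $\rho=9/\delta$, and define
$$U(z)=\max_{z'\in\mathcal C}\Big\{\Phi(z')-\frac\rho2\|z'-z\|^2\Big\}.$$
Then $0\le U-\Phi\le2/\rho$. Let $\tilde z=(\tilde p,\tilde v)$ be the unique maximizer, and put $\xi=\rho(\tilde z-z)$. Optimality gives
$$\langle\nabla\Phi(\tilde z)-\xi,\ z'-\tilde z\rangle\le0\qquad(z'\in\mathcal C).\tag{11}$$
Taking $z'=z$ shows that $\|\xi\|^2\le\langle\nabla\Phi(\tilde z),\xi\rangle$. Consequently,
$$\|\xi\|\le2,\qquad \langle\nabla\Phi(z),\xi\rangle\ge(1-\delta/3)\|\xi\|^2.$$

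Use $\tilde z$ as a candidate in the envelope at the next iterate. Since projection is nonexpansive,
$$\Delta U\ge\eta\langle\xi,\hat\nabla\rangle-2\rho\eta^2.$$
Apply the martingale bound to $\sum\eta\langle\xi,\hat\nabla-\nabla\Phi(z)\rangle$. For every $j\le K$, we obtain
$$F_K\ge F_j+(1-\delta/3)\sum_{j\le k<K}\eta\|\xi_k\|^2-3\delta.\tag{12}$$
In particular, $\sum_{k<K}\eta\|\xi_k\|^2\le2$.

Before time $N$, the bounds $s\le1-3\delta$ and $|\tilde v-v|\le2/\rho$ imply $\tilde v<1/\gamma$. If $\tilde v>0$, then (11) gives $\partial_v\Phi(\tilde z)=\xi_v$. If $\tilde v=0$, this derivative is zero. In both cases,
$$\lambda h^2=\eta\,(\partial_v\Phi(z))^2\le(1+\delta/3)^2\eta\|\xi\|^2.$$
Together with (12), this gives (C1), with error at most $6\delta$.

Finally, take $z'=(q,\tilde v)$ in (11). This gives $\langle\nabla_p\Phi(\tilde z),q-\tilde p\rangle\le\|\xi\|$ for all $q\in\mathcal K$. Replacing $\tilde z$ by $z$ costs at most $5\|\xi\|/\rho$, so $s\Gamma\le2\|\xi\|$. Cauchy–Schwarz completes the proof. ∎

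### B.5 Proof of Theorem 4.4

Take $\bar s=1-3\delta$, $y(t)=F_\star(1-e^{-\alpha t})$ and $c=\langle g,x^\star\rangle$. Inequality (2) gives (C4), and $\omega\le y'\le1$. In both cases $\eta K\ge T$, which is the horizon required by Lemma 4.2. It remains to verify (C1)–(C3).

*Exact gradients.* Here $0\le h\le1$ and $0\le\Delta s\le3\delta h$ at every step. Write $s^+$ and $p^+$ for the updated values, so that $\Delta x=p\,\Delta s+s^+\Delta p$. Projection gives $\|\Delta p\|^2\le\eta s\langle g,\Delta p\rangle$. By smoothness,
$$\begin{aligned}
\Delta F&\ge h\Delta s+s^+\langle g,\Delta p\rangle-(\Delta s)^2-(s^+)^2\|\Delta p\|^2\\
&\ge(1-3\delta)h\Delta s+\tfrac12s\langle g,\Delta p\rangle\ \ge\ 0.
\end{aligned}\tag{13}$$
Before time $N$, (10) reads $\Delta s=\lambda h+\frac\delta2\lambda h^2$. Thus $\Delta F\ge(1-3\delta)\lambda h^2$ and $\sum\lambda h^2\le2$. This proves (C1) with error $6\delta$, and (C2) with error $\delta$.

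The projection inequality also gives
$$\eta s\langle g,x^\star-p^+\rangle\le\tfrac12\big(\|p-x^\star\|^2-\|p^+-x^\star\|^2\big).$$
By (13), $\eta s\langle g,\Delta p\rangle\le\Delta F$. Adding these inequalities and summing yields $\sum_{k<j}\eta s_k(c_k-h_k)\le3/2$. Multiplication by $4\delta$ proves (C3).

*Sampled gradients.* Lemma B.2 supplies (C1) and (C2). Nonexpansiveness gives
$$\sum_{k<j}\eta s_k\langle\hat g_k,x^\star-p_k\rangle\le\tfrac12(1+\eta^2K)\le1.$$
Multiply by $4\delta$, and apply the martingale bound to $\sum\lambda\langle\hat g-g,x^\star-p\rangle$. This proves (C3) with error $5\delta$. The total failure probability is at most $\zeta$.

In both cases, $F(x_K)\ge y(1-3\delta)-60\delta\ge(1-e^{-\alpha})F_\star-63\delta$. ∎

### B.6 Proof of Theorem 4.5

Let $B=(1-\|o\|_\infty)F_\star$. The claim is trivial if $B\le\delta$. Otherwise take
$$y(t)=Bt(1-t),\qquad \bar s=\tfrac12(1-\delta/B),\qquad \omega=\delta,\qquad c=h+2\Gamma.$$
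Then $\omega\le y'\le1$ on $[0,\bar s]$, and $T=\Lambda/(2\gamma^2\omega)$ is the required horizon.

We have $1-\|x\|_\infty\ge(1-s)(1-\|o\|_\infty)$ and $p-x=(1-s)(p-o)$. Inequality (3) therefore gives
$$\Gamma+(1-s)h\ge\langle g,x^\star-x\rangle\ge(1-s)B-2F(x).$$
If $s\le t\le\bar s$ and $F(x)\le y(t)$, then, since $s\le1/2$,
$$c\ge B-\frac{2F(x)}{1-s}\ge B(1-2t)=y'(t).$$
This is (C4). Lemma B.2 supplies (C1) and (C2), and it also gives
$$\sum_{k<j}\lambda_k(c_k-h_k)=8\gamma^2\sum_{k<j}\eta s_k\Gamma_k\le16\gamma^2\sqrt{2T}=8\delta,$$
which is (C3). Since $y(\bar s)=B/4-\delta^2/(4B)\ge B/4-\delta$, Lemma 4.2 proves the theorem. ∎

### B.7 Proof of Theorem 5.1

Take $M$ light elements of weight $1/M$ and one heavy element of weight $1-8\delta$. Label 1 of block 1 covers all the light elements, and label 2 covers the heavy element. Each other block covers its own light element with either label.

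Let $\bar x$ be the mean probability that one of these other blocks is active. Then
$$F=x_{11}+(1-x_{11})\bar x+(1-8\delta)x_{12},\qquad F_\star=2-8\delta.$$
Whenever $\bar x\le7\delta$, we have $F\le1$ and $g_{11}-g_{12}\ge\delta$. Every other partial derivative equals $(1-x_{11})/M$. Since $1/(2-8\delta)\le\frac12+3\delta$, it suffices to prove $\bar x\le7\delta$ at all times. We argue by induction, with all sums taken over earlier steps.

*Ascent on $\ell$.* By (8), $p_{11}\ge1/2$. Also $0\le\Delta\theta_1\le2\eta(\pi/2-\theta_1)$, so $s_1\ge6\delta$. Using $\bar g_1\ge1/2$ and $r_1^2\le2$,
$$\|\nabla\ell\|^2\ge\frac{4s_1(1-s_1)\bar g_1^2}{\tau^2}+\frac{4s_1^2p_{11}p_{12}\delta^2}{r_1^2}\ge\frac{\delta^4}{\tau^2}\big(1-s_1+p_{12}\big)\ge\frac{\delta^4}{\tau^2}(1-x_{11}).$$
Lemma B.1 gives $\sum\eta\|\nabla\ell\|^2\le3$. Hence $\sum\eta(1-x_{11})\le3\tau^2/\delta^4$. For $i>1$,
$$|\Delta s_i|\le|\Delta\theta_i|\le\frac{\eta(1-x_{11})}{\tau^2M}.$$
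Therefore $\bar x\le6\delta+3/(M\delta^4)\le7\delta$.

*Projected ascent.* Let $e_1=(1,0)$. The projection inequality for block 1 gives
$$\eta\delta(1-x_{11}^+)\le\eta\langle g_1,e_1-x_1^+\rangle\le\tfrac12\big(\|x_1-e_1\|^2-\|x_1^+-e_1\|^2\big).$$
Thus $\sum\eta(1-x_{11})\le\eta+1/(2\delta)$. In one step, each other block moves by at most $2\eta(1-x_{11})/M$ in $\ell_1$. Hence
$$\bar x\le\frac2{\sqrt M}+\frac1{M\delta}\le7\delta.$$

*The non-monotone instance.* On $[0,1]^{M+1}$, let $\bar x$ be the mean of the last $M$ coordinates, and set
$$F=\delta x_1+(1-x_1)\bar x.$$
This function is nonnegative and DR-submodular, with $F_\star=1$. While $\bar x\le\delta/2$, the coordinate $x_1$ rises by at least $\eta\delta/2$ per step until it reaches $1$, and then stays there. So $\sum\eta(1-x_1)\le\eta+2/\delta$, which gives
$$\bar x\le\frac{\sqrt M+2/\delta}{M}\le\frac\delta2.$$
The induction closes, and $F\le\delta$ at every step. ∎

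## C Complexity Analysis

Each step uses one gradient of $F$, linear-time arithmetic and, for the scale lifting, one projection onto $\mathcal K$. Theorem 4.3 takes $\tilde O(n^2\delta^{-3})$ steps, with only logarithmic dependence on $m$.

For fixed $\omega$, Theorem 4.4 takes $\tilde O(\delta^{-1})$ exact gradients. This matches the dependence of continuous greedy on accuracy, up to a logarithm. With sampling it takes $\tilde O(\delta^{-4})$ steps, and Theorem 4.5 takes $\tilde O(\delta^{-10})$. These last three bounds are dimension-free in normalized units.

## D Limitations

**Sample complexity.** Our stochastic bounds are weaker than the $O(\delta^{-2})$ of surrogate-based ascent. The improvement concerns the ratio attainable by ascent on the true objective.

**Initialization.** The gate must start nearly closed. Some such condition is necessary, because the bad local maxima survive the lifting. Theorem 4.4 also requires a feasible origin, as is the case for every matroid independence polytope.

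**Scope.** Theorem 4.3 uses squared amplitudes and exact gradients; we do not prove it for softmax logits. The non-monotone ratio is optimal over general convex sets, while better ratios are possible on down-closed sets. Theorem 5.1 bounds the relaxed value, and a subsequent rounding procedure may improve on it.
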